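# Optimal rates for the estimation of multivariate Gamma convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laverny's random projection estimator of a multivariate generalized Gamma convolution is known to be consistent when the Thorin measure is finitely atomic and well-behaved. We show that it is consistent for every distribution of the class that has a density, and we determine how fast such a density can be estimated. Let $\beta_k$ be the smallest Thorin mass of a $k$-dimensional projection, and let $\kappa=\min_{2\le k\le d}\beta_k/(k-1)$. Around every absolutely continuous distribution of the class with a moment of order $a>0$, the minimax exponent in total variation is $\min\{\kappa/(2\kappa+1),\,a/(a+d-1)\}$. One estimator without tuning parameters attains it everywhere. When all moments are finite and $\beta_1>1$, a loss built from univariate projections already attains it.

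## 1. Introduction

Generalized Gamma convolutions go back to Thorin's work on the log-Normal distribution [15]. Bondesson developed their theory [2] and proposed a multivariate version $\mathcal G_d$ [3]. A member of $\mathcal G_d$ is an additive model with independent Gamma factors, described by a Thorin measure on $\mathbb R_+^d$.

Few statistical guarantees exist for this class. Miles, Furman and Kuznetsov [12] approximate a known univariate distribution by finitely many Gammas. Laverny, Masiello, Maume-Deschamps and Rullière [11] give an estimator based on Laguerre expansions. Laverny [10] adapts it to high dimensions through random projections. His main statistical result [10, Theorem 4.2] states that this estimator is consistent in $L^2$ when the true Thorin measure is *well-behaved*, a condition that includes having finitely many atoms. More recently, Gonin, Masiello and Maume-Deschamps [8] obtain consistency of a kernel Stein estimator over compact parameter sets. To our knowledge, no rate of density estimation was known over the nonparametric class, even for $d=1$.

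We improve the consistency theorem of [10] in three ways.

1. **Its structural assumptions can be dropped.** The same estimator converges in $L^1$ whenever the true distribution has a density, and in $L^2$ whenever this density is square integrable (Theorem 4.2).
2. **The convergence can be made polynomial.** Another loss based on univariate projections gives an explicit polynomial rate in $L^2$ for every square integrable density of the class (Theorem 5.3).
3. **The optimal exponent in total variation is explicit.** With $\kappa$ as in the abstract and a moment of order $a$, the local minimax rate for $N$ observations is $N^{-r}$, up to an arbitrarily small change in the exponent, where
$$r=\min\Big\{\frac{\kappa}{2\kappa+1},\ \frac{a}{a+d-1}\Big\}.\tag{1.1}$$
This is our main result (Theorems 6.3 and 7.1).

For $d=1$ we have $\kappa=\infty$ and $r=1/2$, so the whole univariate class is estimated at a nearly parametric rate under any moment condition. For $d\ge2$ and a finite Thorin mass, $r<1/2$. If each coordinate has its own Gamma factor of shape at least $\alpha$, then $\beta_k\ge k\alpha$. Under light tails this gives $r\ge\alpha/(2\alpha+1)$ in every dimension.

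The central step is to show that the frequencies where the characteristic function is below $\varepsilon$ can be discarded at a cost of about $\varepsilon$ in total variation. We then count the generalized moments of the Thorin measure that determine the remaining frequencies. Bounding entropy by matching moments is an idea used for Gaussian mixtures by Ghosal and van der Vaart [7]. Other borrowed tools are credited where they appear.

The sections are arranged as follows.

- Sections 2 and 3 study the characteristic functions of the class and prove the localization in frequency.
- Section 4 treats the estimator of [10], and Section 5 derives rates from univariate projections.
- Sections 6 and 7 prove the general upper and lower bounds, and Section 8 concludes.

## 2. Thorin measures and their projections

**Remark 2.1 (Notations).** We write $|x|$ and $\|x\|$ for the $\ell^1$ and Euclidean norms, and $|\nu|$ for the mass of a positive measure. A finite signed measure $\sigma$ is identified with its density when it has one. Its total variation norm is $\|\sigma\|_1$, and $\widehat\sigma(t)=\int e^{i\langle t,x\rangle}\sigma(dx)$. The Grassmannian of $k$-dimensional subspaces is $\mathcal E_k$, and $\pi_E$ is the orthogonal projection onto $E$. The empirical distribution of $N$ i.i.d. observations is $Q_N$.

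Positive constants $C,c$ may depend on fixed parameters such as $d,b,B,q,a,\eta,\nu_0$. They do not depend on $N$, on accuracy levels, or on the choice of a measure within a stated class. The number $\eta>0$ is small and arbitrary, so it suffices to prove a statement with $O(\eta)$ in place of $\eta$.

**Definition 2.2 ($\mathcal G_d$).** A Thorin measure is a positive measure $\nu$ on $\mathbb R_+^d\setminus\{0\}$ with $\int\ln(1+|s|)\nu(ds)<\infty$. The distribution $P_\nu\in\mathcal G_d$ has characteristic function
$$\varphi_\nu=e^{-\Psi_\nu},\qquad \Psi_\nu(t)=\int\ln(1-i\langle t,s\rangle)\,\nu(ds).$$
Its density, if any, is $f_\nu$.

We have $P_{\nu+\nu'}=P_\nu*P_{\nu'}$, and finitely atomic measures give a weakly dense subset of $\mathcal G_d$. The law $P_\nu$ is that of the sum of the points of a Poisson process. Its intensity, the Lévy measure $\Lambda_\nu$, is the image of $u^{-1}e^{-u}du\,\nu(ds)$ under $(u,s)\mapsto us$. Since one large point makes the sum large,
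$$P_\nu(|x|>u)\ge 1-e^{-c\,\nu(|s|>u)}.\tag{2.1}$$
Comparing Laplace transforms shows that, for $R>0$,
$$e^{-|x|/R}P_\nu(dx)=z\,P_{\nu^R}(dx),\tag{2.2}$$
where $z\in(0,1]$ and $\nu^R$ is the image of $\nu$ under $s\mapsto s/(1+|s|/R)$. We extend $\Psi$ and $\Lambda$ linearly to signed measures.

**Definition 2.3 (Projected masses).** Let
$$\beta_k(\nu)=\inf_{E\in\mathcal E_k}\nu(\pi_Es\ne0),\qquad \kappa(\nu)=\min_{2\le k\le d}\frac{\beta_k(\nu)}{k-1}.$$
These may be infinite. We set $\kappa=\infty$ if $d=1$, and $\kappa/(2\kappa+1)=1/2$ if $\kappa=\infty$.

**Definition 2.4 (Cores).** For $b\in(0,\infty)^d$ and $B\ge1$, let $\mathcal K(b,B)$ be the set of Thorin measures $\mu$ of mass at most $B$, carried by $\{\|s\|\le B\}$, such that
$$\mu(\|\pi_Es\|>1/B)\ge b_k\quad\text{for all }k\text{ and all }E\in\mathcal E_k.$$
If $\nu\ge\mu$, we call $\mu$ a core of $\nu$.

**Property 2.5 (Stability).** *The infimum defining $\beta_k$ is attained. If $0<b_k<\beta_k(\nu_0)$ for all $k$, there are $B$ and a weak neighbourhood of $P_{\nu_0}$ in $\mathcal G_d$ in which every Thorin measure has a core in $\mathcal K(b,B)$.*

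*Proof.* Suppose that $P_{\nu_n}\to P_\nu$ weakly. The derivatives of the cumulant generating functions at $(-1,\dots,-1)$ converge. Hence so do the Thorin moments $\int(s/(1+|s|))^{\mathbf k}\nu_n(ds)$, for all multi-indices $\mathbf k\ne0$. The images of $\frac{|s|}{1+|s|}\nu_n(ds)$ under $s\mapsto s/(1+|s|)$ therefore converge weakly on the compact simplex. It follows that $\nu_n\to\nu$ vaguely on $\mathbb R^d_+\setminus\{0\}$.

Take continuous functions $0\le\chi_j\uparrow\mathbf 1_{(0,\infty)}$ supported in $[1/j,j]$, and set
$$F_j(E,\nu)=\int\chi_j(\|s\|)\,\chi_j(\|\pi_Es\|)\,\nu(ds).$$
Each $F_j$ is jointly continuous, and $F_j(E,\nu_0)\uparrow\nu_0(\pi_Es\neq0)$. The limit is lower semicontinuous on the compact set $\mathcal E_k$, so it has a minimum. By compactness, one $j$ gives $F_j(E,\nu_0)>b_k$ for all $k$ and $E\in\mathcal E_k$. These inequalities persist near $\nu_0$. Take $\mu=\chi_j(\|s\|)\nu$ and $B$ large. ∎

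If $\beta_1(\nu_0)>0$ and $q>1/\kappa(\nu_0)$, the vector $b$ in Property 2.5 can be chosen so that
$$qb_k>k-1\quad\text{for }k=1,\dots,d.\tag{2.3}$$

For $\mu\in\mathcal K(b,B)$, put
$$\ell_\mu(t)=\int\ln_+|\langle t,s\rangle|\,\mu(ds)=\int_1^\infty\mu(|\langle t,s\rangle|>u)\frac{du}u.$$
Then
$$e^{-B-\ell_\mu(t)}\le|\varphi_\mu(t)|\le e^{-\ell_\mu(t)}\le (B/\|t\|)^{b_1}.\tag{2.4}$$

The sets $\{\|\pi_Es\|>u\}$ form a Vapnik–Chervonenkis class. By the uniform law of large numbers [17], sampling from $\mu$ gives a measure $\mu^\circ$ of the same mass, with at most $n(d,B,\eta)$ atoms, that agrees with $\mu$ up to $\eta$ on all these sets. Thus
$$\mu^\circ\in\mathcal K(b-\eta,B),\qquad|\ell_\mu(t)-\ell_{\mu^\circ}(t)|\le\eta\ln_+(B\|t\|).\tag{2.5}$$

The next estimate is a form of power counting [18]. The greedy choice of a basis in its proof is familiar from Brascamp–Lieb inequalities [1]. For $d=1$, the link between mass and regularity is classical [13, Section 28].

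**Property 2.6 (Integrability).**

*(i) If $q>0$, $\gamma\in\mathbb R$ and $qb_k+\gamma>k$ for all $k$, then $\int|\varphi_\mu(t)|^q(1+\|t\|)^{-\gamma}dt\le C$ for all $\mu\in\mathcal K(b,B)$.*

*(ii) If $\nu(\pi_Es\ne0)<\infty$, $A\ge1$ and $\|\pi_{E^\perp}t\|\le A$, then*
$$|\varphi_\nu(t)|\ge e^{-\int\ln(1+A\|s\|)\nu(ds)}\,(1+\|t\|)^{-\nu(\pi_Es\ne0)}.$$

*(iii) $P_\nu$ has a square integrable density if and only if $\beta_k(\nu)>k/2$ for all $k$.*

*Proof.* (i) The assumed inequalities are strict. By (2.4) and (2.5), it suffices to bound $\int e^{-q\ell_\mu(t)}(1+\|t\|)^{-\gamma}dt$ when $\mu$ has a bounded number $n$ of atoms.

Fix $t$ and choose atoms $v_d,\dots,v_1$ successively. Let $v_k$ minimize $|\langle t,s\rangle|$ among the atoms at distance more than $1/B$ from $\operatorname{span}(v_{k+1},\dots,v_d)$. These candidates have total mass at least $b_k$, and their set shrinks at each step. With $z_k=\max(1,|\langle t,v_k\rangle|)$ and $z_{d+1}=1$, we get $z_1\ge\dots\ge z_{d+1}$ and
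$$\ell_\mu(t)\ge\sum_kb_k\ln(z_k/z_{k+1}).$$
Moreover $|\det(v_1,\dots,v_d)|\ge B^{-d}$ and $\|v_k\|\le B$, so $1+\|t\|$ is comparable to $z_1$.

There are at most $n^d$ possible bases. Fix one, and consider the region where $2^{j_k}\le z_k/z_{k+1}<2^{j_k+1}$ for all $k$. Its volume is at most $C2^{\sum kj_k}$, and the integrand there is at most $C2^{-\sum(qb_k+\gamma)j_k}$. The sum over $j\in\mathbb N^d$ converges.

(ii) Integrate the logarithm of $|1-i\langle t,s\rangle|\le(1+A\|s\|)(1+\|t\|)^{\mathbf 1\{\pi_Es\ne0\}}$.

(iii) Sufficiency follows from (i) and Property 2.5. If $\beta_k\le k/2$, apply (ii) to a minimizing $E$ to see that $\varphi_\nu\notin L^2$. ∎

## 3. Localization in frequency

For $\mu\in\mathcal K(b,B)$ and $0<\varepsilon\le1$, let
$$\Omega_\mu(\varepsilon)=\{t:|\varphi_\mu(t)|\ge\varepsilon\}.$$
This set is star-shaped, because $|\varphi_\mu|$ decreases along rays. By (2.4), it lies in the ball of radius $B\varepsilon^{-1/b_1}$.

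**Theorem 3.1 (Localization).** *There is a function $g$ with $\|g\|_1\le C$ such that $\widehat g$ vanishes outside $\Omega_\mu(\varepsilon)$ and*
$$\|P_\mu-P_\mu*g\|_1\le C\varepsilon^{1-\eta}.$$

*Proof.* For $\varepsilon$ bounded away from zero, take $g=0$. Let now $L$ be large, and set
$$\lambda=e^{\eta L},\qquad T=Be^{L/b_1},\qquad W=\{\ell_\mu\le L\}\subset\{\|t\|\le T\}.$$
We construct $g$ with $\widehat g$ supported in $\{\ell_\mu\le(1+O(\eta))L\}$ and with error at most $Ce^{-(1-2\eta)L}$. By (2.4), this suffices.

*Step 1: the kernel.* Let $s_i$ be the atoms of $\mu^\circ$ from (2.5). For $t\in W$, set $j_i=\lceil\ln_+|\langle t,s_i\rangle|/\ln\lambda\rceil$ and
$$Z=\{t':\|t'\|\le T,\ |\langle t',s_i\rangle|\le\lambda^{j_i}\text{ for all }i\}.$$
This symmetric convex body contains $t$. Since $j_i\le C$, at most $C$ distinct bodies occur. On $2d\lambda Z$, (2.5) gives
$$\ell_\mu\le L+B\ln(2d\lambda^2)+2\eta\ln(2d\lambda BT)\le(1+O(\eta))L.$$

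By John's ellipsoid theorem, a linear image of one fixed Schwartz function gives $g_Z$ with $\|g_Z\|_1\le C$, $\widehat g_Z=1$ on $\lambda Z$, and $\widehat g_Z=0$ outside $2d\lambda Z$. Define $g$ by $1-\widehat g=\prod_Z(1-\widehat g_Z)$. It has the required norm and spectrum, and $\widehat g=1$ on $\lambda W$.

*Step 2: a compound Poisson factor.* Let $U_j$ be i.i.d. with a $C^\infty$ density $\psi$ supported in $[1,2]$. Let $\Pi=\{Y_j\}$ be an independent Poisson process whose intensity $M$ is the image under $(\rho,s)\mapsto\rho s$ of
$$\mathbf 1\{1/(BT)<\rho<1\}\,\rho^{-1}e^{-2\rho}d\rho\,\mu(ds).$$
Note that $|M|\le CL$. Since $\int_0^1e^{-2\rho}\psi(u/\rho)\rho^{-2}d\rho\le e^{-u}/u$, the law $P^*$ of $\sum U_jY_j$ has Lévy measure at most $\Lambda_\mu$. It is thus a convolution factor of $P_\mu$, and it is enough to bound $\|P^*-P^**g\|_1$.

Put $A_t=\{y:|\langle t,y\rangle|>1\}$ and $K=\{t:\Pi(A_t)=0\}$. We claim that
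$$\mathbb P(K\not\subset W)\le Ce^{-(1-2\eta)L}.\tag{3.1}$$
The set $K$ is convex and contains $0$. If $K\not\subset W$, it contains a point $t$ with $\ell_\mu(t)=L$, and such a point satisfies $M(A_t)\ge L-2B$.

We use double sampling with unequal sizes, as in [9]. Let $\Pi'$ be an independent Poisson process of intensity $M/\eta$. For each such $t$, Chebyshev's inequality gives $\Pi'(A_t)\ge(1-\eta)L/\eta$ with probability at least $1/2$. Hence
$$\mathbb P(K\not\subset W)\le2\,\mathbb P\big(\exists t:\ \Pi(A_t)=0,\ (\Pi+\Pi')(A_t)\ge(1-\eta)L/\eta\big).$$
Condition on the $n'$ points of $\Pi+\Pi'$. Each belongs to $\Pi'$ independently with probability $1/(1+\eta)$. By Sauer's lemma, the sets $A_t$ cut out at most $(n'+1)^{C}$ subsets of them. The right side is therefore at most
$$2\,\mathbb E(n'+1)^{C}\,(1+\eta)^{-(1-\eta)L/\eta}\le CL^{C}e^{-(1-\eta)^2L},$$
which proves (3.1).

*Step 3: truncating the jumps.* Since $\psi$ is a Schwartz function, a smooth frequency cutoff gives $\psi_\lambda$ with spectrum in $[-\lambda,\lambda]$ and $\|\psi-\psi_\lambda\|_1\le C\lambda^{-2/\eta}=Ce^{-2L}$.

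Given $\Pi$, the law of $\sum U_jY_j$ is the convolution of the images of $\psi$ under the maps $u\mapsto uY_j$. Replace $\psi$ by $\psi_\lambda$ in each factor. This changes the measure by at most $(1+Ce^{-2L})^{|\Pi|}-1$, whose expectation is at most $Ce^{-L}$. The new signed measure has spectrum in $\lambda K$. When $K\subset W$, convolution with $g$ leaves it unchanged. Thus
$$\|P^*-P^**g\|_1\le(1+\|g\|_1)\big(\mathbb P(K\not\subset W)+Ce^{-L}\big).\qquad∎$$

In particular $P_\nu$ has a density when $\beta_1(\nu)>0$, a special case of a theorem of Sato [13, Section 27]. When $\beta_1(\nu)=0$, it is carried by a hyperplane.

**Property 3.2 (Comparison).** *Let $\nu,\nu'$ have cores $\mu,\mu'\in\mathcal K(b,B)$.*

*(i) With $\Omega=\Omega_\mu(\varepsilon)\cup\Omega_{\mu'}(\varepsilon)$ and any $R\ge1$,*
$$\|P_\nu-P_{\nu'}\|_1\le C\varepsilon^{1-\eta}+CR^{d/2}\|\varphi_\nu-\varphi_{\nu'}\|_{L^2(\Omega)}+(P_\nu+P_{\nu'})(|x|>R).$$

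*(ii) With $\gamma=b_1/(b_1+2)$, we have $\|P_\mu*\delta_x-P_\mu\|_1\le C\min(1,|x|^\gamma)$.*

*Proof.* (i) Let $g,g'$ be the kernels of the two cores, and $\tilde g=g+g'-g*g'$. Convolution with $\tilde g$ changes each of $P_\nu,P_{\nu'}$ by at most $C\varepsilon^{1-\eta}$. Bound $(P_\nu-P_{\nu'})*\tilde g$ on $\{|x|\le R\}$ by the Cauchy–Schwarz inequality and Plancherel's identity.

(ii) By Theorem 3.1 and Bernstein's inequality for band-limited functions, the left side is at most $C\varepsilon^{1/2}+C|x|\varepsilon^{-1/b_1}$. Optimize in $\varepsilon$. ∎

The loss of [11] uses Thorin moments at a single expansion point. We use them at many imaginary points, and count how many are needed.

**Property 3.3 (Finitely many moments).** *Assume (2.3), and let $\mu\in\mathcal K(b,B)$, $0<\zeta\le1$, $R\ge1$ and $J\in\mathbb N_*$. There is a family of at most*
$$C\,R^{d-1}\ln(2R)\,\zeta^{-q}J^d$$
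*continuous real functions, each $O(\|s\|)$, with the following property. If two Thorin measures $\nu,\nu'$ carried by $\{\|s\|\le R\}$ give them the same integrals, then*
$$\sup_{\Omega_\mu(\zeta)}|\Psi_\nu-\Psi_{\nu'}|\le C2^{-J}\zeta^{-1/b_1}\int\|s\|\,(\nu+\nu')(ds).$$

*Proof.* Let $\rho_j=(5/4)^j/(5R)$ for $j\ge0$. Choose a maximal $1/(5R)$-separated subset of each $\Omega_\mu(\zeta)\cap\{\|t\|=\rho_j\}$. Call these points, together with the origin, the nodes.

There are at most $CR^{d-1}\ln(2R)$ nodes of norm less than $1$. To a node $t_0$ of norm $\rho_j\ge1$, attach the cell
$$\{ut':\ 1\le u<5/4,\ \|t'\|=\rho_j,\ \|t'-t_0\|<1/(10R)\}.$$
These cells are disjoint and have volume at least $c\rho_jR^{1-d}$. On them $|\varphi_\mu|\ge c\zeta$, because $\ln|\varphi_\mu|$ is $B^2$-Lipschitz and $|\varphi_\mu(ut')|\ge u^{-B}|\varphi_\mu(t')|$. Each cell thus contributes at least $cR^{1-d}\zeta^q$ to the integral in Property 2.6(i) with $\gamma=1$. So there are at most $CR^{d-1}\zeta^{-q}$ cells.

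Let $t\in\Omega_\mu(\zeta)$. If $\|t\|<\rho_0$, take $t_0=0$. Otherwise write $t=ut'$ with $1\le u<5/4$ and $\|t'\|=\rho_j$. Since $\Omega_\mu(\zeta)$ is star-shaped, some node $t_0$ lies within $1/(5R)$ of $t'$. In both cases, for $\|s\|\le R$,
$$|\langle t-t_0,s\rangle|\le\tfrac14(1+|\langle t_0,s\rangle|).$$
Therefore $w=i\langle t-t_0,s\rangle/(1-i\langle t_0,s\rangle)$ satisfies $|w|\le\min(1/2,\,C\zeta^{-1/b_1}\|s\|)$, and
$$\Big|\ln(1-i\langle t,s\rangle)-\ln(1-i\langle t_0,s\rangle)+\sum_{j=1}^J\frac{w^j}j\Big|\le2^{1-J}|w|.$$
Take for the family the real and imaginary parts of $\ln(1-i\langle t_0,s\rangle)$ and $s^{\mathbf k}(1-i\langle t_0,s\rangle)^{-|\mathbf k|}$, for all nodes $t_0$ and $1\le|\mathbf k|\le J$. ∎

## 4. Consistency of the projected Laguerre loss

**Property 4.1 (From weak to strong convergence).** *Suppose that $P_{\nu_n}\to P_\nu$ weakly and that $P_\nu$ has a density. Then $f_{\nu_n}$ exists for large $n$ and tends to $f_\nu$ in $L^1$. If $f_\nu\in L^2$, the convergence also holds in $L^2$.*

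*Proof.* By Property 2.5, the measures eventually have cores in one class $\mathcal K(b,B)$. The laws are tight and their characteristic functions converge locally uniformly. Property 3.2(i) then gives convergence in $L^1$.

If $f_\nu\in L^2$, Property 2.6(iii) lets us take $b_k>k/2$. Then $\int|\varphi_{\nu_n}|^2(1+\|t\|)^{\eta}dt$ is eventually bounded for some $\eta>0$. With local uniform convergence, this gives $\varphi_{\nu_n}\to\varphi_\nu$ in $L^2$. ∎

We now recall the loss of [10]. Fix a precision $m\ge0$. For a law $Q$ on $\mathbb R_+^d$ and $\theta\in[0,1]^d$, let $K$ be the cumulant generating function of $\langle\theta,x\rangle$ under $Q$. The Thorin moments $\tau(Q,\theta)\in\mathbb R^{m+1}$ are $\tau_0=K(-1)$ and $\tau_j=K^{(j)}(-1)/(j-1)!$.

The first $m+1$ Laguerre coefficients are a smooth function of $\tau$, whose first component is $\sqrt2e^{\tau_0}$. Let $\nabla(Q,\theta)$ be its Jacobian at $\tau(Q,\theta)$. The loss is
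$$\widetilde{\mathcal L}_N(\nu)=\int_{[0,1]^d}\big\|\nabla(Q_N,\theta)\big(\tau(Q_N,\theta)-\tau(P_\nu,\theta)\big)\big\|^2d\theta .$$

**Theorem 4.2 (Consistency on the whole class).** *Let the data be drawn from any density $f\in\mathcal G_d$, and fix any $m\ge0$. Let $\tilde\nu_N$ minimize $\widetilde{\mathcal L}_N$, up to $o(1)$, over a set of Thorin measures whose laws are weakly dense in $\mathcal G_d$. Then almost surely $\|f_{\tilde\nu_N}-f\|_1\to0$. If $f\in L^2$, then almost surely $\|f_{\tilde\nu_N}-f\|_2\to0$.*

*Proof.* Let $P$ be the true law. We work on the almost sure event that $Q_N\to P$ weakly.

Both $\tau$ and $\nabla$ are continuous functions of the shifted moments $\int\langle\theta,x\rangle^je^{-\langle\theta,x\rangle}Q(dx)$. These moments are bounded and weakly continuous in $Q$, and the one of order zero is at least $\int e^{-|x|}Q(dx)$. Choose admissible $\nu_N$ with $P_{\nu_N}\to P$. Dominated convergence gives $\widetilde{\mathcal L}_N(\nu_N)\to0$, so $\widetilde{\mathcal L}_N(\tilde\nu_N)\to0$.

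Write $L_Q(\theta)=\int e^{-\langle\theta,x\rangle}Q(dx)$. Keeping only the first component of the loss gives
$$\int_{[0,1]^d}L_{Q_N}^2\big(\ln L_{Q_N}-\ln L_{P_{\tilde\nu_N}}\big)^2d\theta\to0 .$$
Let $Q$ be a subsequential vague limit of $P_{\tilde\nu_N}$. Along that subsequence the Laplace transforms converge on $(0,1]^d$. By Fatou's lemma, $L_Q=L_P$ almost everywhere there, and analyticity gives $Q=P$. Thus $P_{\tilde\nu_N}\to P$ weakly, and Property 4.1 applies. ∎

**Remark 4.3 (Well-behaved measures).** A finitely atomic measure of mass at least $1$ is well-behaved in the sense of [10] when no hyperplane through the origin carries more than half of its mass. Such measures are dense. Indeed, add to a finitely atomic $\nu$ more than $|\nu|+2d$ atoms of unit weight, in general position and with norms tending to zero. Theorem 4.2 therefore covers the estimator of [10], and it shows that the further limit $m\to\infty$ taken there is not needed.

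## 5. Rates from univariate projections

For a Borel set $A$, put $h_A(P,Q)=|\sqrt{P(A)}-\sqrt{Q(A)}|$. A slab is a set $\{\langle\theta,x\rangle\in I\}$, where $I$ is any interval. Let $\mathcal D$ be the countable set of finitely atomic Thorin measures with rational parameters and $\beta_1>0$.

**Definition 5.1 (Slab loss).** Let $\mathcal S(P,Q)$ be the supremum of $h_A(P,Q)$ over all slabs. The estimator $\nu_N^{\mathcal S}$ is the first element of $\mathcal D$, in a fixed enumeration, that minimizes $\mathcal S(Q_N,P_\nu)$ over $\mathcal D$ up to $N^{-1/2}$.

Half-space losses are studied for other density classes in [6], and minimum distance estimators of Hellinger type in [5].

The distance $\mathcal S$ is at most $\|P-Q\|_1^{1/2}$. Convergence in $\mathcal S$ implies weak convergence, by the Cramér–Wold theorem. Slabs form a Vapnik–Chervonenkis class, so the relative deviation inequalities [4, Theorem 5.1] give $\mathcal S(Q_N,P)\le C\sqrt{\ln N/N}$ with probability at least $1-N^{-2}/2$, for every $P$.

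By Property 4.1, $\mathcal D$ approximates every density of $\mathcal G_d$ in $L^1$. For data drawn from $f_\nu$, the triangle inequality thus gives, with that probability,
$$\mathcal S(P_\nu,P_{\nu_N^{\mathcal S}})\le C\sqrt{\ln N/N}.\tag{5.1}$$

**Property 5.2 (One direction).** *Suppose that $\mathcal S(P_\nu,P_{\nu'})\le D\le1/2$, and let $\Delta=\varphi_\nu-\varphi_{\nu'}$.*

*(i) We have $\|\Delta\|_\infty\le CD^{1-\eta}$.*

*(ii) If $\nu$ has a core with $b_1>1$, then $\int_0^{1/D^2}|\Delta(u\theta)|^2du\le CD^{2-\eta}$ for every unit vector $\theta$.*

*Proof.* Let $\psi$ be a Schwartz function with $\widehat\psi=1$ on $[1,2]$ and $\widehat\psi=0$ outside $[1/2,4]$. Put
$$w_t(y)=\int\psi(y-\langle t,x\rangle)(P_\nu-P_{\nu'})(dx),\qquad\text{so that}\quad\widehat w_t(v)=\widehat\psi(v)\Delta(vt).$$

We first show that $\int|w_t|^\eta\le C$. Let $\Psi(v)=\Psi_\nu(vt)$ and $\Theta=\int\min(1,\langle t,s\rangle^2)\nu(ds)$. On $[1/2,4]$, differentiation under the integral gives
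$$\operatorname{Re}\Psi\ge c\Theta,\qquad|\operatorname{Re}\Psi'|\le C\Theta,\qquad|\Psi^{(j)}|\le C_j\Theta\quad(j\ge2).$$
The $j$-th derivative of $\exp(-\Psi(v)+iv\operatorname{Im}\Psi'(1))$ is therefore at most $C_j(1+\Theta)^je^{-c\Theta}$, which is bounded in $\Theta$. The same holds for $\nu'$. By Fourier inversion, there are $y_1,y_2$ such that, for every $j$,
$$|w_t(y)|\le C_j(1+|y-y_1|)^{-j}+C_j(1+|y-y_2|)^{-j}.$$
This proves the bound on $\int|w_t|^\eta$.

Next, $\psi$ is an integral of indicators of the intervals between $0$ and $z$, with weights $\pm\psi'(z)dz$. Every slab $A$ satisfies
$$|(P_\nu-P_{\nu'})(A)|\le D\big(2\sqrt{P_\nu(A)}+D\big).$$
Hence $\|w_t\|_\infty\le CD$, and $|\Delta(t)|\le\|w_t\|_1\le CD^{1-\eta}$. This is (i).

If $b_1>1$, the projections of $P_\nu$ on unit vectors have uniformly bounded densities, by (2.4). The slab associated with $z$ then has mass at most $C|z|/\|t\|$. For $1\le\|t\|\le D^{-2}$, it follows that $\|w_t\|_\infty\le CD\|t\|^{-1/2}$, and so $\|w_t\|_2^2\le CD^{2-2\eta}/\|t\|$. By Plancherel's identity, $\int_U^{2U}|\Delta(u\theta)|^2du\le CD^{2-2\eta}$ for $1\le U\le D^{-2}$. Sum over dyadic $U$, and use (i) on $[0,1]$. ∎

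If $P_{\nu_0}$ has a moment of order $a>0$, define its neighbourhoods
$$\mathcal V_a(\nu_0,\rho)=\Big\{\nu:\ \|P_\nu-P_{\nu_0}\|_1\le\rho,\ \int|x|^aP_\nu(dx)\le1+\int|x|^aP_{\nu_0}(dx)\Big\}.$$

**Theorem 5.3 (Rates for the slab loss).**

*(i) Let the data be drawn from any $f_\nu\in L^2$. Then $q_0=\max_kk/\beta_k(\nu)<2$, and almost surely*
$$\|f_{\nu_N^{\mathcal S}}-f_\nu\|_2^2\le N^{-1+q_0/2+o(1)}.$$

*(ii) Suppose that $\beta_1(\nu_0)>1$ and that $P_{\nu_0}$ has all its moments, and let $\kappa=\kappa(\nu_0)$. For every $\eta>0$ there are $a,\rho,C$ such that, for data drawn from any $\nu\in\mathcal V_a(\nu_0,\rho)$, with probability at least $1-N^{-2}$,*
$$\|f_{\nu_N^{\mathcal S}}-f_\nu\|_1\le CN^{-\kappa/(2\kappa+1)+\eta}.$$

*Proof.* Write $\nu'=\nu^{\mathcal S}_N$, and work on the event (5.1), whose right side we call $D$. For large $N$ and small $\rho$, Property 2.5 gives cores of $\nu$ and $\nu'$ in a common class.

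(i) For $q\in(q_0,2)$, choose $b$ with $qb_k>k$. Properties 2.6 and 5.2(i) give
$$\int|\Delta|^2\le\|\Delta\|_\infty^{2-q}\int|\Delta|^q\le CD^{(1-\eta)(2-q)}.$$
Conclude by Plancherel's identity and the Borel–Cantelli lemma.

(ii) Let $q=1/\kappa+\eta$, and choose $b$ satisfying (2.3) with $b_1>1$. Set $\varepsilon=D^{2/(2+q)}\ge D$. Let $\varrho(\theta)$ be the radial function of the set $\Omega$ in Property 3.2. Then $\varrho\le B/\varepsilon\le D^{-2}$. By Property 2.6(i) with $\gamma=1$,
$$\int_{\|\theta\|=1}\varrho(\theta)^{d-1}d\theta\le C+C\int_\Omega\frac{dt}{1+\|t\|}\le C\varepsilon^{-q}.$$
In polar coordinates, Property 5.2(ii) now gives $\int_\Omega|\Delta|^2\le CD^{2-\eta}\varepsilon^{-q}=CD^{-\eta}\varepsilon^2$.

Take $R=D^{-\eta}$ and $a=1/\eta$. On the orthant, $\{|x|>R\}$ is a slab, so both laws give it mass at most $CD$. Property 3.2(i) bounds the error by $C\varepsilon D^{-O(\eta)}$. ∎

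Part (ii) applies in particular to every well-behaved measure of mass larger than $2$, since then $\beta_1\ge|\nu_0|/2>1$.

## 6. An estimator that is optimal on the whole class

To cover small masses and heavy tails, we first count the Gamma factors needed for a given accuracy. Say that a finitely atomic measure has *precision* $J$ if its weights and the coordinates of its atoms belong to $2^{-J}\{0,1,\dots,4^J\}$.

**Theorem 6.1 (Approximation by finitely many Gammas).** *Assume (2.3), and let $0<\varepsilon\le1/2$ and $1\le R\le\varepsilon^{-1/a}$. Let $\nu$ be carried by $\{|s|\le R\}$, have a core $\mu\in\mathcal K(b,B)$, and satisfy*
$$\int\min(1,|s|)\,\nu(ds)\le B,\qquad\nu(|s|>u)\le Bu^{-a}\quad(u\ge1).$$
*Then $\|P_\nu-P_{\nu'}\|_1\le C\varepsilon^{1-\eta}$ for some $\nu'\in\mathcal D$ of precision at most $C\ln(1/\varepsilon)$ with at most*
$$C\varepsilon^{-q-\eta}\big(1+R^{d-1-aq}\big)$$
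*atoms.*

*Proof.* We may assume that $\varepsilon$ is small. Let $A$ be a large constant. We use Richter's theorem [14, Theorem 1.24]: the integrals of $n$ real integrable functions against a positive measure are also their integrals against a positive measure with at most $n$ atoms on the same space.

*Step 1: outside the core.* Write $\nu-\mu=\sum_{j=0}^{\lceil\log_2R\rceil}\mu_j$, where $\mu_0$ is carried by $\{|s|\le1\}$ and $\mu_j$ by $\{2^{j-1}<|s|\le2^j\}$ for $j\ge1$. Put $\zeta_j=\varepsilon2^{(j-1)a}\le1$.

Apply Property 3.3, with radius $2^j$ and $J$ a large multiple of $\ln(1/\varepsilon)$, and then Richter's theorem. We get an atomic measure $\mu_j'$ on the same set as $\mu_j$ such that
$$|\Psi_{\mu_j}-\Psi_{\mu_j'}|\le\varepsilon^A\quad\text{on }\Omega_\mu(\zeta_j).\tag{6.1}$$
We also match the integral of $|s|$ and, for $j\ge1$, the mass. This takes at most $C2^{j(d-1)}\zeta_j^{-q}\ln^{d+1}(1/\varepsilon)$ atoms. The sum over $j$ is within the stated bound.

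The function $\min(1,|x|^\gamma)$ is subadditive. For $j\ge1$, Property 3.2(ii) therefore gives
$$\|P_{\eta\mu}*(P_{\mu_j}-\delta_0)\|_1\le C\int\min(1,|x|^\gamma)\Lambda_{\mu_j}(dx)\le C(1+j)2^{-ja},$$
and the same holds for $\mu_j'$. Thus $\|P_{\eta\mu}*(P_{\mu_j}-P_{\mu_j'})\|_1\le C(1+j)2^{-ja}$. This last bound is trivial for $j=0$.

Let $w=P_\mu*(P_{\mu_j}-P_{\mu'_j})$. Let $g$ be the kernel of Theorem 3.1 for $(1-\eta)\mu$ at level $\zeta_j^{1-\eta}$. Its spectrum lies in $\Omega_\mu(\zeta_j)$. Since $P_\mu=P_{(1-\eta)\mu}*P_{\eta\mu}$,
$$\|w-w*g\|_1\le C\zeta_j^{1-2\eta}(1+j)2^{-ja}\le C\varepsilon^{1-3\eta}.$$
By (6.1), $\|w*g\|_\infty\le C\varepsilon^{A-d/b_1}$. By Markov's inequality, $w$ has variation at most $C\varepsilon$ outside $\{|x|\le R/\varepsilon\}$. For $A$ large these three bounds give $\|w\|_1\le C\varepsilon^{1-3\eta}$. Replacing the $\mu_j$ one at a time thus costs $C\varepsilon^{1-4\eta}$ in total.

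*Step 2: the core.* In the same way, find $\mu'$ with at most $C\varepsilon^{-q-\eta}$ atoms such that $|\Psi_\mu-\Psi_{\mu'}|\le\varepsilon^A$ on $\Omega_\mu(\varepsilon/4)$. Also match the masses of the cells of a fixed partition of $\{\|s\|\le B\}$ into sets of diameter less than $1/(2B)$. Then $\mu'\in\mathcal K(b,2B)$.

On the boundary of $\Omega_\mu(\varepsilon/4)$ we have $|\varphi_{\mu'}|<\varepsilon$. By radial monotonicity, $\Omega_{\mu'}(\varepsilon)\subset\Omega_\mu(\varepsilon/4)$. Property 3.2(i), with radius $1/\varepsilon$, gives $\|P_\mu-P_{\mu'}\|_1\le C\varepsilon^{1-\eta}$.

*Step 3: rounding.* Consider $\mu'+\sum\mu_j'$, and let $A'$ be a larger constant. Move each atom with $|s|<\varepsilon^{A'}$ along its ray to norm $\varepsilon^{A'}$, keeping the product of its weight and its position fixed. Since $|\ln(1-iy)+iy|\le y^2/2$, this changes $\Psi(t)$ by at most $C\varepsilon^{A'}\|t\|^2$.

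All weights and coordinates, and the number of atoms, are now bounded by a power of $1/\varepsilon$. Round the parameters upwards to precision $C\ln(1/\varepsilon)$. For $A'$ and then $C$ large, the two operations change $\Psi$ by at most $\varepsilon^A$ on the ball of radius $3B\varepsilon^{-1/b_1}$. The result keeps a core in $\mathcal K(b,3B)$ and has mean at most $CR$. Property 3.2(i), with radius $R/\varepsilon$, concludes. ∎

We now add to the slabs some sets that compare two candidate densities, following Yatracos [19]. Restricting them to shells is what yields the right dependence on the tails.

**Definition 6.2 (Enriched loss).** Fix Borel versions of the densities, and consider the sets
$$\{x:\ u_1\le|x|<u_2,\ z_1f_{\nu_1}(x)>z_2f_{\nu_2}(x)\},\qquad u_i,z_i\in\mathbb Q_+,\ \nu_i\in\mathcal D.$$
Write each list of parameters as a word in a finite alphabet, with integers in binary. Enumerate the sets by increasing word length as $A_2,A_3,\dots$, and let
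$$\mathcal T(P,Q)=\mathcal S(P,Q)+\sup_{j\ge2}\frac{h_{A_j}(P,Q)}{\sqrt{\ln j}}.$$
The estimator $\nu_N^{\mathcal T}$ is defined as in Definition 5.1, with $\mathcal T$ in place of $\mathcal S$.

**Theorem 6.3 (Upper bound).** *Let $P_{\nu_0}\in\mathcal G_d$ have a density and a moment of order $a>0$. Let $r$ be given by (1.1) with $\kappa=\kappa(\nu_0)$. For every $\eta>0$ there are $\rho,C>0$ such that, for data drawn from any $\nu\in\mathcal V_a(\nu_0,\rho)$, with probability at least $1-N^{-2}$,*
$$\|f_{\nu_N^{\mathcal T}}-f_\nu\|_1\le CN^{-r+\eta}.$$
*In particular, the same bound holds in expectation.*

*Proof.* The Kullback–Leibler divergence dominates the squared Hellinger distance. Chernoff's bound thus gives $\mathbb P(h_A(Q_N,P_\nu)>y)\le2e^{-Ny^2}$ for each $A$. Write $\nu'=\nu_N^{\mathcal T}$. A union bound and the argument for (5.1) show that, with probability at least $1-N^{-2}$,
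$$\mathcal T(P_\nu,P_{\nu'})\le D:=C\sqrt{\ln N/N}.$$
Let $q=1/\kappa+\eta$ and
$$\varepsilon=\max\{D^{2/(2+q)},\,D^{2a/(a+d-1)}\}\ge D.$$
For $\rho$ small and $N$ large, both laws are weakly close to $P_{\nu_0}$. They then have cores in a common class satisfying (2.3). Their Laplace transforms at $(1,\dots,1)$ are bounded below, so $\int\ln(1+|s|)(\nu+\nu')(ds)\le C$.

For $1\le u\le\varepsilon^{-1/a}$, Markov's inequality and the slab term give
$$(P_\nu+P_{\nu'})(|x|\ge u)\le Cu^{-a}+2D^2\le Cu^{-a}.\tag{6.2}$$
By (2.1), also $(\nu+\nu')(|s|>u)\le Cu^{-a}$ in this range.

Consider the shells $S_1=\{|x|<2\}$ and $S_R=\{R\le|x|<2R\}$, for powers of two $2\le R\le\varepsilon^{-1/a}$. Outside their union both laws have mass at most $C\varepsilon$.

Fix a shell. The tilted measures $\nu^R$ and $\nu'^R$ of (2.2) satisfy the assumptions of Theorem 6.1, with a larger $B$ that does not depend on $R$. Let $\nu_1,\nu_2$ be their approximations. Let $z_1,z_2$ be the normalizing constants in (2.2), rounded to dyadic numbers within $\varepsilon$. Since $e^{|x|/R}\le e^2$ on $S_R$, the functions $z_1e^{|x|/R}f_{\nu_1}$ and $z_2e^{|x|/R}f_{\nu_2}$ approximate $f_\nu$ and $f_{\nu'}$ within $C\varepsilon^{1-\eta}$ in $L^1(S_R)$.

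Let $A^\pm$ be the subsets of $S_R$ where the difference of these two functions is positive and negative. Then
$$\int_{S_R}|f_\nu-f_{\nu'}|\le C\varepsilon^{1-\eta}+\sum_\pm|(P_\nu-P_{\nu'})(A^\pm)|.$$
Each $A^\pm$ is a set $A_j$ with $\ln j\le C\varepsilon^{-q-2\eta}(1+R^{d-1-aq})$. By (6.2), it has mass at most $CR^{-a}$ under both laws. Therefore
$$\begin{aligned}|(P_\nu-P_{\nu'})(A^\pm)|^2&\le CD^2\varepsilon^{-q-2\eta}\big(R^{-a}+R^{d-1-a-aq}\big)\\&\le CD^2\varepsilon^{-2\eta}\big(\varepsilon^{-q}+\varepsilon^{1-(d-1)/a}\big)\le C\varepsilon^{2-2\eta}.\end{aligned}$$
The second inequality holds because a power of $R$ is largest at $R=1$ or at $R=\varepsilon^{-1/a}$. The third follows from the choice of $\varepsilon$. Summing over the $O(\ln(1/\varepsilon))$ shells gives $\|f_\nu-f_{\nu'}\|_1\le C\varepsilon^{1-2\eta}\le CN^{-r+O(\eta)}$. ∎

## 7. The lower bound

**Theorem 7.1 (Lower bound).** *Under the assumptions of Theorem 6.3, for all $\rho,\eta>0$ and all large $N$,*
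$$\inf_{\tilde f}\ \sup_{\nu\in\mathcal V_a(\nu_0,\rho)}\mathbb E_\nu\|\tilde f-f_\nu\|_1\ge cN^{-r-\eta},$$
*where the infimum is over all estimators.*

*Proof.* By (2.2), the laws proportional to $e^{-z|x|}P_{\nu_0}(dx)$, for $z\in[z_0,2z_0]$, lie in the neighbourhood when $z_0$ is small. They form a regular exponential family, so the two-point method gives the lower bound $cN^{-1/2}$. It remains to treat $d\ge2$ and to obtain the exponents $\kappa/(2\kappa+1)$, when $\kappa<\infty$, and $a/(a+d-1)$.

We use Fano's inequality in the following form, for large $n$. Suppose that at least $2^{n/2}$ laws are $\delta$-separated in $L^1$, and that each has Kullback–Leibler divergence at most $n/(8N)$ from one common law. Then the minimax risk is at least $c\delta$.

*Step 1: perturbations.* Let $k\ge2$, and let $E\in\mathcal E_k$ have an orthonormal basis $e_1,\dots,e_k$. Put $v(x)=(\langle e_i,x\rangle/\langle e_k,x\rangle)_{i<k}$. Take a small closed ball $O$ in the open orthant that avoids $e_k^\perp$. Let $\chi:\mathbb R^d\setminus\{0\}\to[0,1]$ be smooth, homogeneous of degree zero and equal to $1$ on $O$. Choose it so that $\min_ix_i\ge c|x|$ and $|\langle e_k,x\rangle|\ge c|x|$ on its support.

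The map $v$ is a submersion, so the image of Lebesgue measure on $O$ has density at least $c$ on some cube. Cut this cube into $n=T^{k-1}$ equal subcubes. Let $\psi_1,\dots,\psi_n$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in these subcubes. For $\omega\in\mathbb R^n$ and an integer $p\ge d+2$, define on the orthant
$$h_\omega=\chi\sum_j\omega_j\,\psi_j\circ v,\qquad\bar\sigma(x)=\alpha|x|^{-d}e^{-|x|}(1-e^{-|x|})^p,\qquad\sigma_\omega=h_\omega\bar\sigma .$$
The constant $\alpha>0$ is small, and in particular $\|\bar\sigma\|_1\le1/4$.

Let $dy$ be the measure on the unit simplex for which $dx=u^{d-1}du\,dy$ when $x=uy$. By the binomial formula, $\sigma_\omega=\Lambda_{\xi_\omega}$ for the signed measure
$$\xi_\omega=\alpha\sum_{i=0}^p(-1)^i\binom pi\int\delta_{y/(i+1)}\,h_\omega(y)\,dy .$$
Let $\bar\xi$ be the same expression without the signs and without $h_\omega$. If $\nu_*\ge\bar\xi$ and $\omega\in[-1,1]^n$, then $\nu_*+\xi_\omega$ is a Thorin measure.

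Let $F\subset\mathbb R^n$ be a subspace of dimension at least $n/2$ on which $\int\sigma_\omega=0$. For $\omega\in F$ we have $\Psi_{\xi_\omega}=-\widehat\sigma_\omega$. Write $\exp^*$ for the convolution exponential. For $\omega,\omega'\in F\cap[-1,1]^n$ it follows that
$$P_{\nu_*+\xi_\omega}-P_{\nu_*+\xi_{\omega'}}=w*G,\quad w=P_{\nu_*}*\sigma_{\omega-\omega'},\quad G=\int_0^1\exp^*(\sigma_{z\omega+(1-z)\omega'})\,dz.\tag{7.1}$$
Since $\|G-\delta_0\|_1\le e^{1/4}-1<1/2$,
$$\|P_{\nu_*+\xi_\omega}-P_{\nu_*+\xi_{\omega'}}\|_1\ge\frac{\|w\|_1}2\ge\frac{\|w\|_2^2}{2\|w\|_\infty}.\tag{7.2}$$

By Vaaler's theorem [16], the section $F\cap[-1,1]^n$ has volume at least $2^{\dim F}$. A ball of radius $\sqrt n/6$ in $F$ has volume at most $(4\pi e/36)^{\dim F/2}<1$. The section therefore contains a $\sqrt n/6$-separated set $\mathcal W$ of at least $2^{n/2}$ points.

For distinct $\omega,\omega'\in\mathcal W$, the function $\sigma=\sigma_{\omega-\omega'}$ satisfies
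$$\|\sigma\|_\infty\le C,\qquad\|\sigma\|_2\ge c,\qquad\|\nabla\sigma\|_2\le CT,\qquad\|\pi_{E^\perp}\nabla\sigma\|_2\le C.$$
The last bound holds because $v$ is constant along $E^\perp$. By Plancherel's identity and Markov's inequality,
$$\int_{\|t\|\le CT,\ \|\pi_{E^\perp}t\|\le C}|\widehat\sigma(t)|^2dt\ge c.\tag{7.3}$$

*Step 2: the exponent $\kappa/(2\kappa+1)$.* Choose $k$ and $E$ with $\nu_0(\pi_Es\ne0)=\kappa(k-1)$. Let $q=1/\kappa+\eta$, and let $\mu\in\mathcal K(b,B)$ be a core of $\nu_0$ satisfying (2.3). Fix $p$ with $2\eta(p-d)\ge B+1$, and put
$$c_0=\frac1{2dB},\qquad S=\frac2{3\eta c_0}.$$
Let $\nu_2$ put mass $\alpha$ at the point of norm $S$ on each positive coordinate axis, and set $\nu_*=\nu_0+\bar\xi+\nu_2$.

Take $\alpha$ so small that $|\bar\xi|+|\nu_2|\le\eta$ and that all $\nu_*+\xi_\omega$ lie in $\mathcal V_a(\nu_0,\rho)$. This is possible because the measure added to $\nu_0$ is at most $2\bar\xi+\nu_2$. All moments of the added random vector thus tend to zero with $\alpha$, and translation is continuous in $L^1$.

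For small $\varepsilon$, choose $T$ so that $n$ is comparable to $\varepsilon^{-q-\eta}$. Apply Property 3.3 with $R=1$ to $\bar\xi+\xi_\omega$ and $\bar\xi$. It gives $C\varepsilon^{-q}\ln^d(1/\varepsilon)=o(n)$ linear conditions on $\omega\in[-1,1]^n$ under which $|\widehat\sigma_\omega|\le\varepsilon^{1+d/b_1}$ on $\Omega_\mu(\varepsilon)$. Let $F$ be defined by these conditions and by $\int\sigma_\omega=0$. With the kernel $g$ of Theorem 3.1, every $\omega\in\mathcal W$ satisfies
$$\|P_\mu*\sigma_\omega\|_\infty\le\|P_\mu-P_\mu*g\|_1\|\sigma_\omega\|_\infty+\|g*\sigma_\omega\|_\infty\le C\varepsilon^{1-\eta}.\tag{7.4}$$
So $\|w\|_\infty\le C\varepsilon^{1-\eta}$ in (7.2). On the other hand, (7.3) and Property 2.6(ii) give
$$\|w\|_2^2\ge cT^{-2\kappa(k-1)-2\eta}\ge c\varepsilon^{2+O(\eta)}.$$
The laws indexed by $\mathcal W$ are therefore $c\varepsilon^{1+O(\eta)}$-separated.

We now bound their divergences. Let $\nu_1=\mu+\bar\xi$ and $w_\omega=P_{\nu_1+\xi_\omega}-P_{\nu_1}$. By (7.1) and (7.4), $\|w_\omega\|_\infty\le C\varepsilon^{1-\eta}$.

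On the orthant, put $m(x)=\min(1,x_1,\dots,x_d)$, which is nondecreasing in each coordinate. We have $|\sigma_\omega(x)|\le Cm(x)^{p-d}e^{-|x|}$. The measure $P_{\nu_1}$ and the variation of $G$ are carried by the orthant and have bounded exponential moments of order $c_0$. Hence $|w_\omega(x)|\le Cm(x)^{p-d}e^{-c_0|x|}$. A geometric mean of the two bounds gives
$$|w_\omega(x)|\le C\varepsilon^{1-2\eta}\,m(x)^{\eta(p-d)}e^{-\eta c_0|x|}.$$
Since $\eta c_0<1/S$, the same bound holds for $w_\omega*P_{\nu_2}$.

The density $f_{\nu_2}$ is a product of decreasing Gamma densities. Under $P_{\nu_1}$, the norm $|y|$ is stochastically smaller than a Gamma variable of shape $B+1$ and scale $dB$. Therefore
$$f_{\nu_1+\nu_2}(x)\ge f_{\nu_2}(x)\,P_{\nu_1}(|y|<m(x))\ge c\,(1+|x|)^{-d}e^{-|x|/S}m(x)^{B+1}.$$
By the choice of $p$ and $S$, we obtain
$$\chi^2(P_{\nu_1+\nu_2+\xi_\omega},P_{\nu_1+\nu_2})=\int\frac{(w_\omega*P_{\nu_2})^2}{f_{\nu_1+\nu_2}}\le C\varepsilon^{2-4\eta}.$$
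This dominates the Kullback–Leibler divergence, which convolution with $P_{\nu_0-\mu}$ cannot increase. Fano's inequality applies with $\varepsilon=cN^{-1/(2+q-3\eta)}$. It gives the lower bound $cN^{-\kappa/(2\kappa+1)-O(\eta)}$.

*Step 3: the exponent $a/(a+d-1)$.* Take $E=\mathbb R^d$, $p=d+2$ and $F=\{\omega:\int\sigma_\omega=0\}$, so that $n=T^{d-1}$. Dilate $\xi_\omega,\bar\xi,\sigma_\omega,\bar\sigma$ by $T$ and multiply their masses by $T^{-a}$. We mark the results with a prime, so that $\sigma'_\omega(x)=T^{-a-d}\sigma_\omega(x/T)$. Let $\nu_*=\nu_0+\bar\xi'$.

The norm of the added random vector is stochastically smaller than a Gamma variable of scale $T$ and shape $O(\alpha T^{-a})$. Its moment of order $a$ is $O(\alpha)$, uniformly in $T$. All the measures $\nu_*+\xi'_\omega$ thus lie in $\mathcal V_a(\nu_0,\rho)$ for small $\alpha$.

Identity (7.1) and inequality (7.2) hold for the primed objects. On any fixed ball, $|\varphi_{\nu_*}|\ge c$ uniformly in $T$. Rescaling (7.3) gives $\|w\|_2^2\ge cT^{-2a-d}$, while $\|w\|_\infty\le CT^{-a-d}$. By (7.2), the laws are $cT^{-a}$-separated.

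Since $\bar\sigma'\le\Lambda_{\nu_*}$, each law is the convolution of one fixed law with a compound Poisson law of intensity $\bar\sigma'+\sigma'_\omega$. Its divergence from $P_{\nu_*}$ is at most the divergence between the two Poisson processes. This is at most $\int(\sigma_\omega')^2/\bar\sigma'\le T^{-a}$. Fano's inequality applies with $T=\lceil CN^{1/(a+d-1)}\rceil$ and gives the lower bound $cN^{-a/(a+d-1)}$. ∎

## 8. Conclusion

The estimator of [10] is consistent for every density of $\mathcal G_d$. The difficulty of estimation near a given density is governed by the Thorin masses of its projections and by its tails. Theorems 6.3 and 7.1 identify the exponent (1.1) at every absolutely continuous distribution with a moment of positive order, and the estimator $\nu_N^{\mathcal T}$ attains it without knowing $\kappa$ or $a$.

Several questions remain open. Our bounds do not identify logarithmic factors, and their constants depend on $d$ and on $\nu_0$. We do not claim that the $L^2$ exponent of Theorem 5.3(i) is optimal, and we prove no rate for the original loss $\widetilde{\mathcal L}$. Finally, like the consistency theorem of [10], our results concern global minimizers. Whether the optimal exponent can be reached by an algorithm as cheap as the stochastic gradient descent of [10] is not known.
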